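# Sharp Deviance Bounds for Graphical Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to universal constants, the worst-case risk deviance of Lipschitz continuous graphical learning algorithms that are stable for each value of their unstable parameter. The formula holds for every pseudometric parameter space, sample size and level of stability. We also determine the cost of the offset in support vector machines (SVMs). The standard offset costs only a constant factor, whereas an arbitrary offset rule can force an additional logarithmic term.

**Keywords** Stability · Generalization · Generic chaining · Support vector machines

## 1 Introduction

Hush et al. (2007) extend the stability analysis of Bousquet and Elisseeff (2002) to *graphical* learning algorithms, which become stable once one data-dependent parameter is frozen. For fully stable algorithms, the bounds have since been sharpened by Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026a). Matching lower bounds are due to Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b). Liu et al. (2017) exploit stability in a Hilbert norm, and Foster et al. (2019) give upper bounds for stable data-dependent hypothesis sets. However, even the optimal bound for stable algorithms gives the wrong rate when inserted into the covering argument of Hush et al. We find the correct rate for every parameter space. We then treat their main example, the SVM with offset, and obtain matching upper and lower bounds both for the standard offset and for arbitrary offset rules. Sect. 2 states the theorems and Sect. 3 proves them.

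## 2 Results

Let $P$ be a probability measure on $Z$ and let $T=(z_1,\dots,z_n)\sim P^n$. We write $\mathbb E_T$ for the average over $T$. For a loss $L:\mathcal F\times Z\to[0,1]$, the true and empirical risks are $\mathcal R_{L,P}(f)=\mathbb E_PL(f,\cdot)$ and $\mathcal R_{L,T}(f)=\mathbb E_TL(f,\cdot)$. All maps are assumed measurable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, and $c,C$ denote positive universal constants. The deviance of an algorithm $\hat A$ at level $\delta$ is
$$D_\delta(\hat A,P):=\min\bigl\{t\ge0:\ P^n\bigl(|\mathcal R_{L,P}(\hat A_T)-\mathcal R_{L,T}(\hat A_T)|>t\bigr)\le\delta\bigr\}.$$

We recall the setting of Hush et al. (2007).

**Definition 2.1** Let $(\mathcal U,d)$ be a nonempty pseudometric space and let $\mathcal F=\mathcal U\times\mathcal S$. A graphical learning algorithm has the form $\hat A_T=(\hat u_T,A_T^{\hat u_T})$, where $A^u:Z^n\to\mathcal S$ for $u\in\mathcal U$, and the rule $T\mapsto\hat u_T$ is arbitrary. Put $\ell^u_T(z):=L((u,A^u_T),z)$. We call the algorithm *$(d,\beta)$-regular* if
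$$|\ell^u_T(z)-\ell^v_T(z)|\le d(u,v)\qquad\text{and}\qquad|\ell^u_T(z)-\ell^u_{T'}(z)|\le\beta\tag{1}$$
for all $u,v,z,T$ and all $T'$ that differ from $T$ in one point.

Since the loss lies in $[0,1]$, we may replace $d$ by $\min\{d,1\}$, and we assume $d\le1$ from now on. Let $N(\epsilon)$ be the least number of closed balls of radius $\epsilon$ that cover $\mathcal U$. The deviance depends on two measures of the size of $\mathcal U$.

**Definition 2.2** Let
$$\Gamma_n(\mathcal U,d):=\frac1{\sqrt n}\inf_{(U_k)}\ \sup_{u\in\mathcal U}\sum_{k=0}^{\lfloor\log_2n\rfloor}2^{k/2}d(u,U_k),\qquad \Lambda_\beta(\mathcal U,d):=\inf_{\epsilon>0}\bigl(\epsilon+\beta\ln N(\epsilon)\bigr),$$
where the first infimum is over nonempty sets $U_k\subset\mathcal U$ with $|U_k|\le2^{2^k}$.

The first quantity is a truncated form of Talagrand's $\gamma_2$ functional. The second involves only one scale. Our main result is the following.

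**Theorem 2.3** *For every pseudometric space $(\mathcal U,d)$ and all $n\ge1$, $\beta>0$ and $0<\delta\le e^{-8}$,*
$$\sup D_\delta(\hat A,P)\ \asymp\ \min\Bigl\{1,\ \Gamma_n(\mathcal U,d)+\Lambda_\beta(\mathcal U,d)+\beta\ln\frac1\delta+\sqrt{\frac{\ln(1/\delta)}n}\Bigr\}.\tag{2}$$
*The supremum is over all $Z,P,\mathcal S,L$ and all $(d,\beta)$-regular graphical algorithms with unstable space $\mathcal U$.*

**Remark 2.4** In the present notation, Theorem 2.6 of Hush et al. (2007) gives a bound of order
$$\inf_{\epsilon>0}\Bigl(\epsilon+\bigl(\beta\sqrt n+n^{-1/2}\bigr)\sqrt{\ln(N(\epsilon)/\delta)}\Bigr).\tag{3}$$
Their Theorem 2.4, combined with the optimal bound of Nguyen-Cung and Nguyen (2026a), gives
$$\inf_{\epsilon>0}\Bigl(\epsilon+\beta\ln(N(\epsilon)/\delta)+\sqrt{\ln(N(\epsilon)/\delta)/n}\Bigr).\tag{4}$$
Both can exceed (2) by a power of $n$. For example, if $\ln N(\epsilon)$ is of order $\epsilon^{-\alpha}$ with $0<\alpha<2$, and $\beta\le1$, the rates at fixed $\delta$ are as follows.

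| Bound | Rate |
|---|---|
| (3) | $n^{-1/(2+\alpha)}+(n\beta^2)^{1/(2+\alpha)}$ |
| (4) | $n^{-1/(2+\alpha)}+\beta^{1/(1+\alpha)}$ |
| Theorem 2.3, upper and lower | $n^{-1/2}+\beta^{1/(1+\alpha)}$ |

Hush et al. use the clipped loss $L_\gamma(f,(x,y)):=\min\{1,(1-yf(x)/\gamma)_+\}$ and assume that deleting a sample point changes the classifier by at most $\beta_0$ in the supremum norm. This implies the second condition in (1) with $\beta=2\beta_0/\gamma$. Conversely, our lower bound examples can be written as classifiers $\gamma(1-\ell^u_T)$ with all labels equal to $1$, and then $\beta_0=\gamma\beta$. So (2) is sharp under their stability assumption too.

We turn to SVMs. Let $Z=X\times\{-1,1\}$, and let $H$ be a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le K^2$. For $\lambda>0$ consider the criterion
$$\lambda\|h\|_H^2+\mathbb E_T\bigl(1-y(b+h(x))\bigr)_+ .\tag{5}$$
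Let $h_{T,b}$ be its minimizer for fixed $b$. The *standard SVM* minimizes (5) jointly over $(b,h)\in\mathbb R\times H$. Its component $h_T$ is unique. Put
$$\kappa:=\frac{K^2}{2\lambda\gamma},\qquad \operatorname{dev}(f):=|\mathcal R_{L_\gamma,P}(f)-\mathcal R_{L_\gamma,T}(f)|.$$
For fixed $b$ the stability is of order $\kappa/n$. Convexity makes the SVM better behaved than the worst case in Theorem 2.3.

**Theorem 2.5** *Let $\lambda,\gamma>0$, $n\ge1$ and $0<\delta\le e^{-8}$. For every $P$, each of the following holds with probability at least $1-\delta$:*
$$\sup_{b\in\mathbb R}\operatorname{dev}(b+h_T)\lesssim\frac\kappa n+\sqrt{\frac{\ln(1/\delta)}n},\tag{6}$$
$$\sup_{b\in\mathbb R}\operatorname{dev}(b+h_{T,b})\lesssim\frac\kappa n+\sqrt{\frac{\ln(2+\kappa)+\ln(1/\delta)}n}.\tag{7}$$

Bound (6) covers the standard SVM and any later adjustment of its offset. Bound (7) covers every algorithm in Theorem 2.8 of Hush et al. (2007). The difference between the two bounds cannot be removed.

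**Theorem 2.6** *Let $0<\gamma\le1$, $0<\lambda\le K^2/8$, $n\ge1$ and $0<\delta\le e^{-8}$. There are a kernel with $k(x,x)\le K^2$ and a distribution for which the standard SVM satisfies*
$$D_\delta\gtrsim\min\Bigl\{1,\ \frac\kappa n+\sqrt{\frac{\ln(1/\delta)}n}\Bigr\}.$$
*There are also such a kernel, a distribution and a rule $T\mapsto\hat b_T\in[-1,1]$ for which the algorithm $T\mapsto\hat b_T+h_{T,\hat b_T}$ satisfies*
$$D_\delta\gtrsim\min\Bigl\{1,\ \frac\kappa n+\sqrt{\frac{\ln(2+\kappa)+\ln(1/\delta)}n}\Bigr\}.$$

**Remark 2.7** The SVM bound of Hush et al. is of order $(1+\kappa)/\sqrt n$ times a logarithmic factor, so it is uninformative once $\kappa\ge\sqrt n$. Inserting the bound of Liu et al. (2017) into their covering argument gives $(\kappa/n+n^{-1/2})\sqrt{\ln(n/\delta)}$ for $\kappa\le n$. Theorems 2.5 and 2.6 show how much of this covering cost is real: none for the standard offset, and an additive $\sqrt{\ln(2+\kappa)/n}$ for an arbitrary one.

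## 3 Proofs

Throughout, $p:=\ln(1/\delta)$ and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We use the bounded differences inequalities (Boucheron et al. 2013). If a function of $n$ independent variables changes by at most $a$ when one variable changes, then its variance is at most $na^2/4$, and it exceeds its mean by more than $a\sqrt{ns/2}$ with probability at most $e^{-s}$.

We also use the standard estimate
$$\Pr\Bigl(\sum_{i=1}^n\sigma_i\ge\tfrac1{12}\min\{n,\sqrt{ns}\}\Bigr)>e^{-s},\qquad s\ge2.\tag{8}$$
To check it, split the sum into $r=\min\{n,\lfloor s/2\rfloor\}$ blocks of length at least $n/(2r)$. By the Paley–Zygmund inequality, each block sum is at least $\frac14\sqrt{n/(2r)}$ with probability at least $1/7>e^{-2}$.

*Proof of the upper bound in Theorem 2.3* We use Corollary 1 of Nguyen-Cung and Nguyen (2026a). It states that if $\phi_T(z)$ takes values in an interval of length $M$ and changes by at most $\beta'$ when one point of $T$ is replaced, then
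$$P^n\Bigl(|(\mathbb E_P-\mathbb E_T)\phi_T|>e\bigl(33\beta's+M\sqrt{2s/n}\bigr)\Bigr)\le e^{-s},\qquad s\ge2.\tag{9}$$
(This form follows from their moment bound by Markov's inequality.) Let $X_u:=(\mathbb E_P-\mathbb E_T)\ell^u_T$. Then (9) applies to $X_u$ with $(\beta',M)=(\beta,1)$, and to $X_u-X_v$ with $(\beta',M)=(2\beta,2d(u,v))$. Moreover $|X_u-X_v|\le2d(u,v)$ always.

We may assume $p\le n$. Let $j=\lfloor\log_2p\rfloor$ and $k_n=\lfloor\log_2n\rfloor$. Fix sets $(U_k)$ as in Definition 2.2, and put $\Gamma=n^{-1/2}\sup_u\sum_{k\le k_n}2^{k/2}d(u,U_k)$. Fix $\epsilon$ with $N(\epsilon)<\infty$. Let $m'$ be the least integer $m'\ge j$ with $2^{2^{m'}}\ge N(\epsilon)$, and let $m=\min\{m',k_n\}$. If $m=m'$, enlarge $U_m$ by an $\epsilon$-net of size $N(\epsilon)$. In either case,
$$2^m\le p+2\log_2N(\epsilon),\qquad \sup_ud(u,U_m)\le\epsilon+\sqrt2\,\Gamma .$$

Apply (9) with $s=10\cdot2^j$ to every $X_v$ with $v\in U_j$. For $j<k\le m$, apply it with $s=10\cdot2^k$ to every $X_v-X_{v'}$ with $(v,v')\in U_k\times U_{k-1}$. Level $k$ involves at most $e^{3\cdot2^k}$ variables, so the total failure probability is at most $\sum_{k\ge j}e^{-7\cdot2^k}\le\delta$.

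Let $\pi_ku$ be a point of $U_k$ nearest to $u$. Outside the failure event, for all $u$ simultaneously,
$$\begin{aligned}|X_u|&\le|X_{\pi_ju}|+\sum_{k=j+1}^m|X_{\pi_ku}-X_{\pi_{k-1}u}|+2d(u,U_m)\\
&\lesssim\sqrt{\frac{2^j}n}+\beta\sum_{k=j}^m2^k+\sum_{k=j+1}^m\sqrt{\frac{2^k}n}\bigl(d(u,U_k)+d(u,U_{k-1})\bigr)+\epsilon+\Gamma\\
&\lesssim\sqrt{p/n}+\beta p+\beta\ln N(\epsilon)+\epsilon+\Gamma .\end{aligned}$$
Taking the infimum over $\epsilon$ and $(U_k)$ finishes the proof. □

*Proof of the lower bound in Theorem 2.3* Let $D$ be the supremum in (2). To specify an example, it suffices to give $P$, a finite set $V\subset\mathcal U$, and functions $\ell^v_T:Z\to[0,1]$ that satisfy (1) on $V$. Indeed, the extension
$$\ell^u_T:=\min\Bigl\{1,\ \min_{v\in V}\bigl(\ell^v_T+d(u,v)\bigr)\Bigr\}$$
satisfies (1) on $\mathcal U$. We then take $A^u_T=\ell^u_T$ and $L((u,s),z)=s(z)$, and let $\hat u_T$ maximize $|X_v|$ over $V$. Hence $D\ge t$ whenever $\max_{v\in V}|X_v|\ge t$ has probability greater than $\delta$.

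*Step 1: the sampling term.* Let the loss be a fair random bit. Then (8) gives
$$D\gtrsim\min\{1,\sqrt{p/n}\}\ge n^{-1/2}.\tag{10}$$

*Step 2: the term $\Gamma_n$.* For finite nonempty $V\subset\mathcal U$ define
$$F(V):=\sup_f\ \mathbb E\max_{v\in V}\frac1n\sum_{i=1}^nf_i(v).$$
Here $f$ ranges over random $1$-Lipschitz functions on $V$ that have finitely many realizations and the same law as $-f$. The $f_i$ are independent copies of $f$. The functional $F$ is nonnegative. It is increasing, because $f$ can be extended to a larger set and then multiplied by an independent sign.

Subtracting $f(v_0)$ does not change the expectation. We may therefore assume that $f$ vanishes at a fixed point $v_0$, so that $|f|\le\operatorname{diam}V\le1$. Take $z=f$ and $\ell^v_T(z)=(1+f(v))/2$. Then $\max_v|X_v|\ge\frac1{2n}\max_v\sum_if_i(v)$, and the right side has variance at most $1/(4n)$. Chebyshev's inequality and (10) yield
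$$F(V)\le2D+2n^{-1/2}\lesssim D.\tag{11}$$

Next, let $2\le m\le2^n+1$, and let $t_1,\dots,t_m\in\mathcal U$ have mutual distances at least $a>0$. Let $V_l$ be a finite nonempty subset of the ball of radius $a/16$ about $t_l$. We claim that
$$F\Bigl(\bigcup_lV_l\Bigr)\ge ca\sqrt{\frac{\ln m}n}+\min_lF(V_l).\tag{12}$$
Choose independent, nearly optimal functions $f^l$ on the sets $V_l$, with $|f^l|\le a/8$, and further independent signs $\sigma^l$. Define $f=f^l+a\sigma^l/8$ on $V_l$. This function is $1$-Lipschitz, since $|f|\le a/4$ and different sets $V_l$ are at distance at least $7a/8$. Given $n$ copies, first choose $l$ to maximize $S_l=\sum_i\sigma_i^l$, and then maximize over $V_l$. The choice of $l$ is independent of the $f^l_i$, so
$$F\Bigl(\bigcup_l V_l\Bigr)\ge\frac a{8n}\,\mathbb E\max_lS_l+\min_lF(V_l).$$
By symmetry, $2\,\mathbb E\max_l S_l=\mathbb E(\max_l S_l-\min_l S_l)$. Use (8) with $s=\max\{2,\ln m\}$. With probability bounded below, $S_1\le0$ while some other $S_l$ is at least $c\sqrt{n\ln m}$. This proves (12).

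We now use the following case of Talagrand's partitioning theorem (Talagrand 2021, Sect. 2.9). Let $F$ be a nonnegative increasing functional on the subsets of a finite metric space $V$. Suppose that $F(\bigcup_l V_l)\ge\theta a\sqrt{\ln m}+\min_l F(V_l)$ for every configuration in $V$ of the above kind with $m\ge2$. Then there are sets $U_k\subset V$ with $|U_k|\le2^{2^k}$ and
$$\max_{v\in V}\sum_{k\ge0}2^{k/2}d(v,U_k)\lesssim F(V)/\theta+\operatorname{diam}V.\tag{13}$$

Choose $v_1\in\mathcal U$. Given $v_1,\dots,v_i$, let $r_i=\sup_ud(u,\{v_1,\dots,v_i\})$. Stop if $r_i=0$, and otherwise choose $v_{i+1}$ at distance at least $r_i/2$ from the earlier points. Let $V$ consist of the first $2^n$ points, or of all the points if the process stops earlier. Put $r=\sup_ud(u,V)$.

If $r>0$, the first $2^n+1$ points have mutual distances at least $r/2$. Then (12), applied to singletons, and (11) give $r\lesssim D$. Since $|V|\le2^n$, inequality (12) covers every configuration in $V$, so (13) holds with $\theta=c/\sqrt n$. Therefore
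$$\Gamma_n(\mathcal U,d)\lesssim\frac r{\sqrt n}\sum_{k\le\log_2n}2^{k/2}+F(V)+n^{-1/2}\lesssim D.$$

*Step 3: the stability terms.* By (10) we may assume $n\ge p\ge8$. Suppose that $V\subset\mathcal U$ consists of $N\ge1$ points with mutual distances at least $\epsilon\in(0,1]$. We claim that
$$D\gtrsim\min\{\epsilon,\ \beta\ln(N/\delta),\ \beta n\}.\tag{14}$$
The construction uses the idea of Dewasurendra (2026) of reacting to one extreme feature among many.

Let $S$ be binomial with parameters $(n,1/2)$. Put $\tau=\lceil5n/8\rceil$, $\pi=\Pr(S>\tau)\in(0,1/2]$ and $M=\lceil1/\pi\rceil$. A data point is an array of independent fair bits $z(v,j)$, for $v\in V$ and $1\le j\le M$. Define
$$S_{v,j}=\sum_{i=1}^nz_i(v,j),\qquad\ell^v_T(z)=\max_{j\le M}\ z(v,j)\min\{\epsilon,\ \beta(S_{v,j}-\tau)_+\}.$$
These functions take values in $[0,\epsilon]$. Replacing or deleting a sample point changes them by at most $\beta$. Hence (1) holds.

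Let $q=\lfloor\frac18\min\{n,\ln(N/\delta)\}\rfloor\ge1$, so that $\tau+q\le7n/8$. For $k+1\le7n/8$ we have $\Pr(S=k)\le7\Pr(S=k+1)$, and hence $\Pr(S\ge k)\le8\Pr(S\ge k+1)$. It follows that $\Pr(S\ge\tau+q)\ge8^{1-q}\pi$.

For fixed $v$, consider the event that one $S_{v,j}$ is at least $\tau+q$ and all the others are at most $\tau$. Its probability is at least
$$M8^{1-q}\pi(1-\pi)^{M-1}\ge2\cdot8^{-q}.$$
On this event $\ell^v_T$ is a multiple of a bit with mean $1/2$ and empirical mean at least $5/8$. Thus $|X_v|\ge\frac18\min\{\epsilon,\beta q\}$. The $N$ events are independent, so at least one occurs with probability at least $\min\{1/2,N8^{-q}\}>\delta$. This proves (14).

Taking $N=1$ and $\epsilon=1$ gives $D\gtrsim\min\{1,\beta p\}$. Finally, suppose $\Lambda_\beta>0$ and put $\epsilon=\Lambda_\beta/2\le1/2$. By the definition of $\Lambda_\beta$, we have $\beta\ln N(\epsilon)\ge\epsilon$. If $\mathcal U$ contains $2^n+1$ points with mutual distances at least $\epsilon$, then (11) and (12) give $D\gtrsim\epsilon$. Otherwise a maximal such set is an $\epsilon$-net, and its size $N$ satisfies $N(\epsilon)\le N\le2^n$. Then $\beta n\ge\beta\ln N\ge\epsilon$, and (14) again gives $D\gtrsim\epsilon$. Together the three steps prove (2). □

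For the SVM results we rescale. Put $\Phi(x)=k(x,\cdot)/K$ and $w=Kh/\gamma$, and divide the offset by $\gamma$. Then $\|\Phi\|\le1$, and (5) is a positive multiple of
$$J_T(b,w)=\tfrac12\|w\|^2+\kappa\,\mathbb E_T\bigl(1/\gamma-y(b+\langle w,\Phi\rangle)\bigr)_+.$$
The clipped loss becomes $\phi_{b,w}:=L_1(b+\langle w,\Phi\rangle,\cdot)$. We write $w_{T,b}$ for the fixed-offset solution, $(b_T,w_T)$ for a joint minimizer, and $\rho:=\kappa/\sqrt n$.

As a function of $b$, the hinge term of a point $z$ has its kink at $\theta_w(z):=y/\gamma-\langle w,\Phi(x)\rangle$. Its subgradients are $g=\xi-\mathbf 1_{y=1}$, where $\xi=0$ if $b<\theta_w$, $\xi=1$ if $b>\theta_w$, and $\xi\in[0,1]$ if $b=\theta_w$. We call a choice of $g$ at all sample points a *slope at $(b,w)$*. Then $w=w_{T,b}$ exactly when some slope satisfies
$$w+\kappa\,\mathbb E_Tg\Phi=0.\tag{15}$$
The pair $(b,w)$ is a joint minimizer exactly when some slope satisfies both (15) and $\mathbb E_Tg=0$.

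The next three lemmas concern a fixed double sample $(z_i^+,z_i^-)_{i\le n}$, whose $2n$ entries we treat as distinct points. Let $Q$ be the uniform measure on these points, and let $T=(z_i^{\sigma_i})_i$ and $T'=(z_i^{-\sigma_i})_i$. Probabilities refer to $\sigma$, and *fixed* means independent of $\sigma$. We may work in the finite-dimensional span of the features. For any function $\zeta$ on the double sample,
$$(\mathbb E_T-\mathbb E_Q)\zeta=\tfrac12(\mathbb E_T-\mathbb E_{T'})\zeta=\frac1{2n}\sum_i\sigma_i\bigl(\zeta(z_i^+)-\zeta(z_i^-)\bigr).\tag{16}$$

**Lemma 3.1** *Let $\|\Phi\|\le1$, and let $\psi_z:\mathbb R\to\mathbb R$ be convex and $1$-Lipschitz for each $z$. Let $\hat w_T$ minimize $G_T(w)=\frac12\|w\|^2+\kappa\,\mathbb E_T\psi_z(\langle w,\Phi\rangle)$. For every $q\ge1$ there is a fixed set $W$ with $|W|\le e^q$ such that $\operatorname{dist}(\hat w_T,W)\le R_0\rho$ with probability at least $1-e^{-q}$. Here $R_0$ is a universal constant.*

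*Proof* Let $\Sigma=\mathbb E_Q\,\Phi\otimes\Phi$ and $|w|_\Sigma^2=\langle\Sigma w,w\rangle$. For a vector $a$, a number $t>0$ and $S\in\{T,Q\}$, let $w_S^{a,t}$ minimize $G_S(w)+\frac t2|w-a|_\Sigma^2$. Put $M=I+t\Sigma$. If $v$ is a subgradient of this penalized function at $w$, monotonicity of subgradients gives $\langle v,w-w_S^{a,t}\rangle\ge\|M^{1/2}(w-w_S^{a,t})\|^2$. Hence
$$\|w-w_S^{a,t}\|\le\|M^{-1/2}v\|.\tag{17}$$
Taking $S=T$, $w=\hat w_T$ and $v=t\Sigma(\hat w_T-a)$, we obtain
$$\|\hat w_T-w_T^{a,t}\|\le\sqrt t\,|\hat w_T-a|_\Sigma.\tag{18}$$

Now fix $a$ and $t$. Let $g(z)\in[-1,1]$ be subgradients of the $\psi_z$ that certify the optimality of $w_Q^{a,t}$. We can use (17) with $S=T$, $w=w_Q^{a,t}$ and $v=\kappa(\mathbb E_T-\mathbb E_Q)g\Phi$. By (16), $M^{-1/2}v=\kappa\sum_i\sigma_iv_i$ for fixed vectors $v_i$, and for every unit vector $e$,
$$\sum_i\|v_i\|^2\le\frac1n,\qquad\sum_i\langle v_i,e\rangle^2\le\frac1n|M^{-1/2}e|_\Sigma^2\le\frac1{nt}.$$
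So $\sigma\mapsto\|\sum_i\sigma_iv_i\|$ is convex, has mean at most $n^{-1/2}$, and has Euclidean Lipschitz constant at most $(nt)^{-1/2}$. A convex $1$-Lipschitz function of independent signs exceeds its mean by more than $\sqrt{8s}$ with probability at most $e^{-s}$ (Boucheron et al. 2013, Theorem 6.10). Thus, with probability at least $1-e^{-s}$,
$$\|w_T^{a,t}-w_Q^{a,t}\|\le\rho\bigl(1+\sqrt{8s/t}\bigr).\tag{19}$$

Since $\operatorname{tr}\Sigma\le1$, Sudakov's inequality (Ledoux and Talagrand 1991, Theorem 3.18) shows that a ball of radius $R$ has an $\epsilon$-net for $|\cdot|_\Sigma$ of size at most $\exp(C_1R^2/\epsilon^2)$, where $C_1$ is universal. For $j\ge1$ set
$$R_j=2^jR_0,\qquad s_j=2q+j,\qquad t_j=512s_j/R_j^2.$$
Because $s_j\le3jq$, we can choose a universal $R_0\ge8$ with $16C_1\sum_{j\ge1}t_j\le q$.

Choose $J$ with $R_J\rho\ge\kappa$, and let $W_J=\{0\}$. Given $W_j$, cover each ball of radius $R_j\rho$ about a point of $W_j$ by a $|\cdot|_\Sigma$-net of mesh $R_j\rho/(4\sqrt{t_j})$. Let $\mathcal A_j$ be the union of these nets, and put $W_{j-1}=\{w_Q^{a,t_j}:a\in\mathcal A_j\}$. These sets are fixed. They satisfy $|W_{j-1}|\le|\mathcal A_j|\le|W_j|e^{16C_1t_j}$, so each has at most $e^q$ elements. Consequently (19) holds with $(t,s)=(t_j,s_j)$ for all $j$ and all $a\in\mathcal A_j$, except with probability $\sum_je^{q-s_j}\le e^{-q}$.

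On this event we show by downward induction that $\operatorname{dist}(\hat w_T,W_j)\le R_j\rho$. This holds for $j=J$ because $\|\hat w_T\|\le\kappa$. If it holds for $j$, some $a\in\mathcal A_j$ satisfies $\sqrt{t_j}\,|\hat w_T-a|_\Sigma\le R_j\rho/4$. Then (18) and (19) give
$$\|\hat w_T-w_Q^{a,t_j}\|\le(R_j/4+1+R_j/8)\rho\le R_{j-1}\rho.$$
Take $W=W_0$. □

The second lemma lets the offset range over the whole line without a logarithmic loss.

**Lemma 3.2** *For fixed $w_0$, $r\ge1$ and $s>0$, with probability at least $1-e^{-s}$,*
$$\sup_{b\in\mathbb R,\ \|w-w_0\|\le r}|(\mathbb E_T-\mathbb E_{T'})\phi_{b,w}|\le Cr/\sqrt n+\sqrt{2s/n}.$$

*Proof* By (16) and bounded differences, it suffices to show that $\mathbb E\sup|\sum_i\sigma_i\phi_{b,w}(z_i)|\lesssim r\sqrt n$ for any fixed points $z_1,\dots,z_n$. Write $\Phi_i=\Phi(x_i)$, $a_i=\langle w_0,\Phi_i\rangle$ and
$$\varphi_i(t)=\int_0^1\mathbf 1\{y_it<u\}\,du,$$
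so that $\phi_{b,w}(z_i)=\varphi_i(b+\langle w,\Phi_i\rangle)$. The set $\{i:y_i(b+a_i)<u\}$ meets each label class in an initial segment of the order given by $y_ia_i$. Doob's inequality therefore gives
$$\mathbb E\sup_b\Bigl|\sum_i\sigma_i\varphi_i(b+a_i)\Bigr|\le4\sqrt n.$$
It remains to bound $\mathbb E\sup_{j\in\mathbb Z}Y_j$, where
$$Y_j=\sup_{|t|\le r,\ \|v\|\le r}\Bigl|\sum_i\sigma_i\bigl(\varphi_i(jr+a_i+t+\langle v,\Phi_i\rangle)-\varphi_i(jr+a_i)\bigr)\Bigr|.$$
Each $\varphi_i$ is $1$-Lipschitz and is constant on $(-\infty,-1]$ and on $[1,\infty)$. So only the indices in $I_j=\{i:|jr+a_i|\le3r\}$ contribute to $Y_j$. The contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) gives
$$\mathbb EY_j^2\le4r^2\,\mathbb E\Bigl(\Bigl|\sum_{i\in I_j}\sigma_i\Bigr|+\Bigl\|\sum_{i\in I_j}\sigma_i\Phi_i\Bigr\|\Bigr)^2\le16r^2|I_j|.$$
Each index lies in at most seven sets $I_j$. Hence $\mathbb E\sup_jY_j\le(\sum_j\mathbb EY_j^2)^{1/2}\le r\sqrt{112n}$. □

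The third lemma reduces the standard SVM to finitely many strongly convex problems, whose number depends on neither $n$ nor $\kappa$.

**Lemma 3.3** *For $b\in\mathbb R$, let $(\tilde t_{T,b},\tilde w_{T,b})$ minimize $\frac12t^2+J_T(b+t,w)$. There is a fixed set $B\subset\mathbb R$ with $|B|\lesssim1/\delta$ such that, with probability at least $1-\delta/4$,*
$$\min_{b\in B}\|w_T-\tilde w_{T,b}\|\le4\rho.$$

*Proof* Let $(b_Q,w_Q)$ be a fixed joint minimizer of $J_Q$. Let $g^Q$ and $g^T$ be slopes that certify joint optimality for $Q$ and for $T$. Put
$$m=\lceil4\delta^{-1/2}\rceil,\qquad l=\lceil\sqrt n\rceil,\qquad R=2m\rho.$$
Rank the $2n$ points by $\theta_{w_Q}$, breaking ties in a fixed way, and let $\theta_{(1)}\le\dots\le\theta_{(2n)}$ be the ordered values. Set $\theta_{(k)}=-\infty$ for $k\le0$ and $\theta_{(k)}=+\infty$ for $k>2n$. Let $k_0$ be the number of positive labels in the double sample, and define
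$$q_j=\theta_{(k_0+jl)}\quad(|j|\le3m),\qquad g^\pm=\mathbf 1\{\text{rank}\le k_0\pm3ml\}-\mathbf 1_{y=1}.$$
By (16) and Chebyshev's inequality, except with probability $4/m^2\le\delta/4$,
$$\|(\mathbb E_T-\mathbb E_Q)\zeta\|\le m/\sqrt n\qquad\text{for }\zeta\in\{g^Q\Phi,\ g^Q,\ g^+,\ g^-\}.\tag{20}$$
Assume (20) from now on.

We first show that $\|w_T-w_Q\|\le R$. Put $\Delta=w_Q-w_T$ and $t=b_Q-b_T$, and let $\zeta=g^Q-g^T$ on $T$. The optimality conditions and (20) give
$$\|\Delta+\kappa\,\mathbb E_T\zeta\Phi\|\le m\rho,\qquad\kappa|\mathbb E_T\zeta|\le m\rho.$$
Monotonicity gives $\zeta\cdot(t+\langle\Delta,\Phi\rangle)\ge0$ at every point of $T$. If $|t|>\|\Delta\|$, then $\zeta$ does not change sign, so $\kappa\|\mathbb E_T\zeta\Phi\|\le\kappa|\mathbb E_T\zeta|$ and $\|\Delta\|\le R$. If $|t|\le\|\Delta\|$, then
$$\|\Delta\|^2\le\langle\Delta+\kappa\,\mathbb E_T\zeta\Phi,\Delta\rangle+\kappa t\,\mathbb E_T\zeta\le R\|\Delta\|.$$
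This proves the claim. In particular, $|\theta_{w_T}-\theta_{w_Q}|\le R$ at every point.

Next we show that
$$q_{-3m}-R\le b_T\le q_{3m}+R.\tag{21}$$
Suppose $b_T>q_{3m}+R$. Then $q_{3m}$ is finite and $g^T\ge g^+$ on $T$. But $\mathbb E_Qg^+=3ml/(2n)>m/\sqrt n$, so (20) gives $\mathbb E_Tg^+>0$. This contradicts $\mathbb E_Tg^T=0$. Likewise, $b_T<q_{-3m}-R$ would give $g^T\le g^-$ and $\mathbb E_Tg^-<0$.

Let $I$ be the union of the intervals $[q_j-2R,q_j+2R]$ over the finite $q_j$. It is nonempty, because $q_0$ or $q_1$ is finite. Let $b'$ be a point of $I$ nearest to $b_T$. We claim that there is a slope $g$ at $(b',w_T)$ with
$$\mathbb E_T|g-g^T|\le l/n\le2/\sqrt n.\tag{22}$$
If $b'=b_T$, take $g=g^T$. Otherwise (21) implies $q_j+2R<b_T<q_{j+1}-2R$ for some $j$, and $b'$ is a finite endpoint of this interval. A point whose kink $\theta_{w_T}$ lies in the closed interval between $b_T$ and $b'$ then satisfies $q_j<\theta_{w_Q}<q_{j+1}$. There are fewer than $l$ such points, and $g^T$ needs to be changed only there. This proves (22).

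Let $B$ be a fixed $\rho$-net of $I$ with $|B|\le(6m+1)(8m+1)\lesssim1/\delta$. Choose $b\in B$ with $|b'-b|\le\rho$. The function $\frac12t^2+J_T(b+t,w)$ is $1$-strongly convex. At $(b'-b,w_T)$ it has the subgradient
$$(b'-b,\,0)+\kappa\,\mathbb E_T(g-g^T)(1,\Phi),$$
whose norm is at most $\rho+2\sqrt2\rho\le4\rho$. So its minimizer is within $4\rho$ of $(b'-b,w_T)$. □

*Proof of Theorem 2.5* Let $\mathcal G_T=\{\phi_{b,w_T}:b\in\mathbb R\}$ for (6), and $\mathcal G_T=\{\phi_{b,w_{T,b}}:b\in\mathbb R\}$ for (7). Let $T'$ be an independent sample. Given $T$ and $\phi\in\mathcal G_T$, Chebyshev's inequality gives $|(\mathbb E_{T'}-\mathbb E_P)\phi|\le n^{-1/2}$ with probability at least $3/4$. Hence
$$\Pr\Bigl(\sup_{\mathcal G_T}|(\mathbb E_T-\mathbb E_P)\phi|>t+n^{-1/2}\Bigr)\le\tfrac43\Pr\Bigl(\sup_{\mathcal G_T}|(\mathbb E_T-\mathbb E_{T'})\phi|>t\Bigr).\tag{23}$$
By exchangeability we may bound the right side for a fixed double sample, as above.

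For (6), take $B$ from Lemma 3.3. For each $b\in B$, Lemma 3.1 applies to $(\tilde t_{T,b},\tilde w_{T,b})$, with features $(1,\Phi)/\sqrt2$ and with $\sqrt2\kappa$ in place of $\kappa$. We keep the $w$-components of the resulting lists.

For (7), equation (15) gives $\|w_{T,b}\|\le\kappa$. So for $|b|\ge1+\kappa$ the function $\phi_{b,w_{T,b}}$ depends only on the sign of $b$, and we may restrict to $|b|\le1+\kappa$. In our scaling, Lemma 3.1 of Hush et al. (2007) states that
$$\|w_{T,b}-w_{T,b'}\|^2\le2\kappa|b-b'|.$$
Thus there is a fixed grid $B$ with $|B|\lesssim(1+\kappa)^2$ such that each $w_{T,b}$ with $|b|\le1+\kappa$ is within distance $1$ of some $w_{T,b'}$ with $b'\in B$. Our Lemma 3.1 applies to each of these $w_{T,b'}$.

In both cases use $q=\ln(4|B|/\delta)$, and let $W$ be the union of the lists, so that $|W|\le|B|e^q$. Except with probability $\delta/2$, every member of $\mathcal G_T$ equals some $\phi_{b,w}$ with $\operatorname{dist}(w,W)\le r:=1+(4+\sqrt2R_0)\rho$. Apply Lemma 3.2 with $s=2q$ to each $w_0\in W$. This adds at most $\delta/4$ to the failure probability. By (23), with probability at least $1-\delta$,
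$$\sup_{\mathcal G_T}|(\mathbb E_T-\mathbb E_P)\phi|\lesssim\frac{1+\rho+\sqrt q}{\sqrt n}\lesssim\frac\kappa n+\sqrt{\frac{\ln(4|B|/\delta)}n}.$$
The two bounds on $|B|$ give (6) and (7). □

*Proof of Theorem 2.6* The assumptions say that $\gamma\le1$ and $\gamma\kappa\ge4$. Any map $\Phi$ into a Euclidean unit ball defines an admissible kernel $K^2\langle\Phi(x),\Phi(x')\rangle$. Let $e_0,e_1,\dots$ be orthonormal. We give three examples. The first two concern the standard SVM, which is also an algorithm of the second kind.

*The sampling term.* Let $\Phi=0$ and let the labels be uniform. When positive labels are in the majority, $b_T=1/\gamma$ and the loss is $\mathbf 1_{y=-1}$. The deviance is then $\frac1{2n}\sum_i y_i$. By (8), $D_\delta\gtrsim\min\{1,\sqrt{p/n}\}$. In particular, we may assume below that $n$ exceeds any given universal constant.

*The term $\kappa/n$.* Let $a=2/\sqrt{\gamma\kappa}\le1$. Take two points $x_\pm$ with features $\pm ae_0$, labels $\pm1$ and mass $7/16$ each. Add $M$ light points with features $e_1,\dots,e_M$, label $+1$ and mass $1/(8M)$ each. For $M$ large, with probability at least $1/4$, the sample contains $n_0\le n/8$ light points, all distinct, and each of $x_\pm$ occurs more than $n/4$ times.

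On this event put $\alpha=\min\{\kappa/n,1/\gamma\}$. We claim that
$$b_T=0,\qquad w_T=\frac{e_0}{\gamma a}+\alpha\sum_{j\text{ observed}}e_j.$$
Take $g=-\alpha n/\kappa$ at the light points. The points $x_\pm$ are at their kinks, and on their copies we take equal slopes with $\frac\kappa n\sum g=\mp\frac12(\kappa/4\mp n_0\alpha)$. These slopes satisfy (15) and $\mathbb E_Tg=0$. At $x_\pm$ they lie strictly inside the permitted intervals, so the optimal offset is unique.

The clipped loss is $0$ at $x_\pm$, is $1$ at unobserved light points, and is $1-\min\{1,\kappa/n\}$ at observed ones. The deviance is therefore at least $\frac18(\min\{1,\kappa/n\}-n/M)$. For $M$ large this gives $D_\delta\gtrsim\min\{1,\kappa/n\}$.

*The logarithmic term.* By the first two examples, we may assume that $\kappa$ exceeds a large universal constant and that $n\ge\kappa$. We construct a solution path $b\mapsto w_{T,b}$ that realizes all sign patterns on about $\ln\kappa$ points.

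Let $N=2^m$ be the largest power of two with $N^{16}\le\kappa$. Put
$$\mu=\min\{1/(2\gamma),\ \kappa N^{-6}\}\ge\tfrac12,\qquad\kappa'=N^6\mu.$$
Then $\kappa'\le\kappa$ and $\gamma\kappa'\ge4$. Multiplying all features by $\sqrt{\kappa'/\kappa}$ has the effect of replacing $\kappa$ by $\kappa'$, so we may work with $\kappa'$. Set
$$a=\sqrt{\frac2{\gamma\kappa'}}\le\frac1{\sqrt2},\qquad\eta=N^{-3},\qquad\omega=\frac{\kappa'\eta}{N(N+1)}\in[N\mu/2,\ N\mu].$$

Fix a bijection $s:\{1,\dots,N\}\to\{-1,1\}^m$. The matrix $(\min\{\tau,j\})_{\tau,j\le N}$ has a tridiagonal inverse whose absolute row sums are at most $4$. So for $1\le i\le m$ there is a vector $v_i=\sum_{j=1}^Nv_{ij}e_j$ with
$$\omega\sum_jv_{ij}\min\{\tau,j\}=\mu s_i(\tau)\quad(1\le\tau\le N),\qquad\|v_i\|\le\frac{4\mu\sqrt N}\omega\le\frac8{\sqrt N}\le\frac1{\sqrt2}.$$
Put $v_0=-\frac1m\sum_{i=1}^m v_i$ and $s_0=-\frac1m\sum_{i=1}^m s_i$. Let $P$ have the following atoms.

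| Point | Feature | Label | Mass |
|---|---|---|---|
| $x'_j$, $1\le j\le N$ | $\eta e_j$ | $+1$ | $j/(N(N+1))$ |
| $x_i$, $1\le i\le m$ | $ae_0+v_i$ | $-1$ | $1/(4m)$ |
| $x_0$ | $ae_0+v_0$ | $-1$ | $1/4$ |

For $1\le\tau\le N$ define
$$b_\tau=\frac1\gamma-\eta\omega\tau,\qquad w^\tau=-\frac{\kappa'a}2e_0+\omega\sum_j\min\{\tau,j\}e_j.$$
Since $0<\eta\omega\tau\le\mu/N$, the unscaled offsets $\gamma b_\tau$ lie in $[0,1]$. The pair $(b_\tau,w^\tau)$ predicts $1/\gamma-\eta\omega(\tau-j)_+$ at $x_j'$, and $\mu s_i(\tau)-\eta\omega\tau>-1/\gamma$ at $x_i$. Hence
$$g(x_j')=-\min\{\tau,j\}/j,\qquad g(x_i)=1$$
is a slope at $(b_\tau,w^\tau)$. Substitution shows that $w^\tau+\kappa'\mathbb E_Pg\Phi=0$.

By strong convexity, $\|w_{T,b_\tau}-w^\tau\|\le\kappa'\|(\mathbb E_T-\mathbb E_P)g\Phi\|$. The right side has second moment at most $\kappa'^2/n\le\mu^2N^{-4}$. So, except with probability $1/N$, we have $\|w_{T,b_\tau}-w^\tau\|\le\mu/N$ for every $\tau$. On this event the clipped loss of $(b_\tau,w_{T,b_\tau})$ is at most $1/N$ at each $x'_j$. At $x_i$ with $i\ge1$, it equals $1$ if $s_i(\tau)=1$ and is at most $3/4$ if $s_i(\tau)=-1$.

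Let $\Delta(x)$ be the mass of $x$ minus its frequency in $T$. Choose $\tau$ with $s_i(\tau)\Delta(x_i)=|\Delta(x_i)|$ for $1\le i\le m$, and choose $\tau'$ with $s(\tau')=-s(\tau)$. The signed deviances at $b_\tau$ and $b_{\tau'}$ differ by at least
$$Y=\frac14\sum_{i=1}^m|\Delta(x_i)|-|\Delta(x_0)|-\frac1N\sum_{j=1}^N|\Delta(x_j')|.$$
The count of each $x_i$ is binomial with variance at least $1$. Comparing its second and fourth central moments gives $\mathbb E|\Delta(x_i)|\gtrsim(mn)^{-1/2}$. Each of the two subtracted terms has mean at most $n^{-1/2}$, and $\operatorname{Var}Y\le1/n$ by bounded differences. Hence $Y\ge(c\sqrt m-4)/\sqrt n$ with probability at least $3/4$.

Since $m\asymp\ln\kappa$ is large, with probability at least $1/2$ one of the two offsets has deviance $\gtrsim\sqrt{\ln\kappa/n}$. The rule that selects the worst of $b_1,\dots,b_N$ therefore has $D_\delta\gtrsim\sqrt{\ln\kappa/n}$. Choosing the example that corresponds to the largest term proves each assertion. □

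## 4 Discussion

Theorem 2.3 shows that an unstable parameter has two separate costs. Sampling fluctuations accumulate over all scales of the parameter space and give $\Gamma_n$. The dependence of the stable component on the sample gives $\Lambda_\beta$, which is determined by one scale. The bound is attained on every space, so any improvement beyond constants needs assumptions other than (1). Convexity is such an assumption for SVMs, where the entropy of the offset does not multiply the stability.

Several tools come from earlier work. The upper bound in Theorem 2.3 rests on inequality (9) of Nguyen-Cung and Nguyen and on Talagrand's generic chaining, started at a confidence-dependent level as in Dirksen (2015). The proof of Theorem 2.5 builds on the idea of Liu et al. (2017) of placing the output in a fixed ball of small Rademacher complexity. Comparing regularized solutions through one subgradient goes back to Zhang (2001) and Steinwart (2003). Adding a sequence of proximal terms is a familiar device in stochastic optimization (Allen-Zhu 2018).

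We have not optimized the constants. The lower bounds are worst-case statements, and their examples may depend on $n$ and the other parameters. In particular, we do not know whether the logarithm in (7) is needed for a fixed kernel such as the Gaussian.
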